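# How many no-jump constraints does a moral hazard problem need? A quadratic law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sandwich method of Ke and Ryan replaces incentive compatibility by one no-jump constraint when output has the monotone likelihood ratio property. We count the constraints that are in fact needed in a standard model with this property. The principal is risk neutral, the agent has square-root utility and quadratic cost on $[\underline a,1]$, and output is the action times Weibull noise of shape $m>2$. Reservation utility is at least the utility of the minimum wage, and output is valuable enough to make the highest action optimal. The relaxation that keeps the first-order condition and $k$ optimally chosen no-jump constraints is tight if and only if $k\ge N$, where
$$N=\frac{3m^2+4m}{4\pi^2}\log^2\frac1{\underline a}+O\Big(1+m\log\frac1{\underline a}\Big)$$
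with an absolute implied constant. Hence neither one constraint nor any fixed number suffices. With a zero minimum wage, a lower bound of order $\log^2(1/\underline a)$ as $\underline a\to0$ extends to every fixed target action and to constant relative risk aversion in $(0,m/(m+2))$.

**Key Words:** Principal-agent, Moral hazard, No-jump constraints, Rational interpolation

**JEL Code:** D82, D86

## 1 Introduction

A principal whose agent has a continuum of actions must respect a continuum of incentive constraints. Solution methods try to discard almost all of them. The first-order approach keeps only the local constraint, and is valid under conditions such as those of Rogerson (1985) and Jewitt (1988). Mirrlees (1999) and Araujo and Moreira (2001) add *no-jump constraints*, each of which deters one distant action. The usefulness of this remedy depends on how many must be added.

Ke and Ryan (2015, 2018) propose that one is enough. Their sandwich relaxation selects an action, then a single alternate action, and then a contract. They state that under the monotone likelihood ratio property (MLRP) the relaxation is tight, once the agent is promised the utility that he receives at the optimum.

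We show that this statement is false, and determine how many constraints make it true in a standard parametric family. The family has square-root utility, quadratic cost, multiplicative Weibull noise of shape $m>2$, a slack minimum wage, and output valuable enough that the principal wants the highest action. Theorem 1 shows that the relaxation needs one constraint for every alternate best response to the optimal contract. Theorem 2 counts and locates these responses. If the variance $\sigma^2$ of log output tends to zero with everything else fixed, their number satisfies
$$N\sim\frac{\log^2(1/\underline a)}{8\sigma^2}.$$
Better monitoring thus increases the number of indispensable constraints. That number is of the order of the *square* of the number of actions that one observation can tell apart, and it does not fall as reservation utility rises. Theorem 3 gives a lower bound, of the same order in $\underline a$, for other power utilities and for interior actions. All three results concern exact solution. They do not assert that omitting constraints changes the value by much.

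That several incentive constraints can bind is familiar from finite models (Grossman and Hart 1983). For a continuum of actions, the closest recent work is Azevedo and Wolff (2026). They validate the first-order approach at high reservation utility for many specifications, and give an algorithm that uses finitely many global constraints otherwise. Their conclusion covers square-root utility with exponential or gamma output. Our results show that it does not extend to Weibull output with $m>2$ at the highest action. We know of no earlier growth law for the number of required constraints.

An analogous question concerns the number of mass points of an optimal channel input. For the Gaussian channel, Abbott and Machta (2019) predicted the exponent $4/3$, and a proof is given by Li (2026). Both our exponent and our argument are different.

The main technical work is to treat the agent's gross utility as a rational interpolant of his cost function, whose poles and interpolation points determine each other. The zero count in Lemma 2 is the classical orthogonality argument for multipoint Padé approximants (Gonchar and López 1978). The fractional linear transformation in Lemma 3 is in the spirit of Stahl (1993). Linearly tapering densities like the one we find also occur in best rational approximation (Trefethen, Nakatsukasa and Weideman 2021). In that literature the degree is prescribed, whereas here it is the unknown.

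Section 2 sets out the model. Section 3 identifies the constraints that are needed, and Section 4 counts them. Appendix A proves Theorem 3.

## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent privately chooses $a\in\mathbb A=[\underline a,1]$, where $0<\underline a<1$. Output is $X=aZ^{1/m}$, where $Z$ is exponential with mean one. Its density is
$$f(x,a)=m\,x^{m-1}a^{-m}e^{-(x/a)^m},\qquad x>0.$$
The score $(m/a)((x/a)^m-1)$ increases in $x$, so MLRP holds. The variance of $\log X$ is $\sigma^2=\pi^2/(6m^2)$.

A contract is a measurable function $w\ge\underline w$, where $\underline w\ge0$. Output $x$ is worth $px/\Gamma(1+1/m)$ to the principal. The expected utilities of principal and agent are
$$V(w,a)=pa-\mathbb E_a\,w(X),\qquad U(w,a)=\mathbb E_a\sqrt{w(X)}-a^2.$$
We consider pairs $(w,a)$ with finite expected wage. The principal solves
$$\max_{w,a}\ \{V(w,a):\ U(w,a)\ge\underline U,\ \ U(w,a)\ge U(w,\hat a)\text{ for all }\hat a\in\mathbb A\}.\tag{P}$$
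Except in Section 4.4 and the appendix, we maintain the following.

**Assumption 1.** $m>2$, $\ \underline U\ge\sqrt{\underline w}$, and $p\ge4(\underline U+1)+4/(1-\underline a^2)$.

The last two conditions do not involve $m$, so the noise can vary while the other parameters stay fixed.

**Terminology and notation.** The inequality $U(w,a)\ge U(w,\hat a)$ is the *no-jump constraint at* $\hat a$. We write $\operatorname{val}$ for optimal values, and call a relaxation *tight* if its value is $\operatorname{val}(\mathrm P)$. Contracts that agree almost everywhere are identified.

### 2.2 Existing approaches

Let (FOC) denote the agent's first-order condition. It requires $U_a(w,a)=0$ at interior actions, $U_a\le0$ at $\underline a$, and $U_a\ge0$ at $1$. Define the $k$-fold sandwich relaxation
$$\sup_a\ \inf_{\hat a_1,\dots,\hat a_k\in\mathbb A}\ \sup_w\ \{V(w,a):\ U(w,a)\ge b,\ \text{(FOC)},\ U(w,a)\ge U(w,\hat a_i)\ \forall i\}.\tag{SAND$_k|b$}$$
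The case $k=0$ is the first-order approach. Ke and Ryan's problem $(\mathrm{SAND}|b)$ is the case $k=1$ with (FOC) deleted. Hence
$$\operatorname{val}(\mathrm{SAND}|b)\ge\operatorname{val}(\mathrm{SAND}_1|b).\tag{1}$$

We follow the statements and hypotheses of their 2015 version. Its Theorem 1 asserts that $(\mathrm{SAND}|b)$ is tight when $b$ is the largest utility that the agent receives at a solution of (P). Its Theorem 2 asserts that their procedure returns a solution of (P). The returned contract has the *generalized Mirrlees–Holmström* (GMH) form: wherever $w>\underline w$, inverse marginal utility is affine in a single ratio $f(x,\hat a)/f(x,a)$. With $\underline w>0$, our model meets the hypotheses of both statements.

**Example 1.** Let $m=4$, $\underline a=1/2$, $\underline w=1/4$, $\underline U=1$ and $p=14$. For the action $a=1$, the first-order approach proposes $\sqrt{w(x)}=(3+x^4)/2$. Then $U(w,a)=1+(1-a^2)^2/2$, so the intended action is the agent's worst choice. His best choice is $1/2$. We will see that deterring this deviation does not repair the contract. ◀

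## 3 The sandwich relaxation with $k$ constraints

**Theorem 1.** *Under Assumption 1, problem (P) has a unique solution $(w^*,1)$. It satisfies $w^*>\underline w$ and $U(w^*,1)=\underline U$. The best responses to $w^*$ are $1>a_1>\dots>a_N=\underline a$, where $N\ge1$ and the $a_j$ depend only on $m$ and $\underline a$. Moreover,*
$$\operatorname{val}(\mathrm{SAND}_k|\underline U)=\operatorname{val}(\mathrm P)\quad\Longleftrightarrow\quad k\ge N.$$
*If $N\ge2$, then $(\mathrm{SAND}|\underline U)$ is not tight and the solution of (P) does not have the GMH form.*

We first study the cost of implementing $a=1$. Put
$$q=2/m\in(0,1),\qquad L=m\log(1/\underline a),\qquad T=e^L-1.$$
Index actions by $s=a^{-m}=1+t$, with $t\in[0,T]$. Following Grossman and Hart (1983), describe a contract by its utility payment $y(z)=\sqrt{w(z^{1/m})}$. Then
$$U(w,a)=g_y(s)-s^{-q},\qquad g_y(s):=\mathbb E\,y(Z/s).$$

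We work in the Hilbert space $L^2(e^{-z}dz)$ on $(0,\infty)$. Define
$$\psi_t(z)=\frac{(1+t)(1-e^{-tz})}{t}-1,\qquad\beta(t)=\frac{1-(1+t)^{-q}}{t}>0,$$
with the limiting values $\psi_0(z)=z-1$ and $\beta(0)=q$. Each $\psi_t$ is strictly increasing, has mean zero, and equals $-1$ at $z=0$. The map $t\mapsto\psi_t$ is norm continuous by dominated convergence. Direct integration gives
$$\langle y,\psi_t\rangle=\frac{g_y(1)-g_y(1+t)}{t},\qquad g_{\psi_t}(s)=\frac{1+t}{s+t}-1.\tag{2}$$
The second formula shows that the $\psi_t$ are linearly independent. By the first, $\langle y,\psi_t\rangle\ge\beta(t)$ is a no-jump constraint for the action $1$ when $t>0$, and is (FOC) when $t=0$.

The expected wage at $a=1$ is $(\mathbb Ey)^2+\|y-\mathbb Ey\|^2$. For nonempty compact $S\subseteq[0,T]$ we therefore define
$$v(S)=\min\{\|\varphi\|^2:\ \langle\varphi,\psi_t\rangle\ge\beta(t)\text{ for all }t\in S\}.\tag{3}$$
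The function $\psi_0$ is feasible because $1-1/s\ge1-s^{-q}$ for $s\ge1$. Hence $v(S)\le1$.

**Lemma 1.** *Problem (3) has a unique minimizer $\varphi_S$. A feasible $\varphi$ equals $\varphi_S$ if and only if $\varphi=\int\psi_t\,\nu(dt)$ for a finite measure $\nu\ge0$ carried by the points of $S$ whose constraints bind. In that case $v(S)=\int\beta\,d\nu$.*

*Proof.* Suppose $\varphi$ has such a representation. Every feasible $\varphi'$ satisfies $\langle\varphi',\varphi\rangle\ge\int\beta\,d\nu=\|\varphi\|^2$, so $\varphi$ is the unique minimizer.

It remains to produce such a $\varphi$. The averages of $\psi_t/\beta(t)$ under probability measures on $S$ form a weakly compact convex set. Its elements are strictly increasing, hence nonzero. Its element $\chi$ of least norm satisfies $\langle\chi,\psi_t/\beta(t)\rangle\ge\|\chi\|^2$ on $S$, with equality almost everywhere for the measure representing $\chi$. Take $\varphi=\chi/\|\chi\|^2$. □

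Write $\varphi^*,\nu^*,v^*$ for these objects when $S=[0,T]$, and let $y^*=\underline U+1+\varphi^*$. By (2),
$$R(s):=g_{y^*}(s)-\underline U=A+\int\frac{1+t}{s+t}\,\nu^*(dt),\qquad A:=1-\nu^*([0,T])=1+\varphi^*(0).$$
The agent's loss from choosing the action indexed by $s$ is
$$h(s)=s^{-q}-R(s).$$
Thus $h\ge0$ on $[1,e^L]$ and $h(1)=0$.

The function $h$ is analytic in $\Omega=\mathbb C\setminus(-\infty,0]$. It is not identically zero, since $s^{-q}$ jumps across $(-\infty,-T)$ and $R$ does not. So $h$ has finitely many zeros in $[1,e^L]$, and $\nu^*$ has finite support. We may write
$$R(s)=A+\frac{\alpha_0}{s}+\sum_{j=1}^N\frac{\alpha_j}{s+t_j},\qquad 0<t_1<\dots<t_N\le T,\tag{4}$$
with $\alpha_0\ge0$ and $\alpha_1,\dots,\alpha_N>0$. Each $s_j=1+t_j$ is a zero of $h$. Let $\kappa=1$ if $\alpha_0>0$, in which case $h'(1)=0$. Let $\kappa=0$ otherwise.

**Lemma 2.** *We have $N\ge1$, $s_N=e^L$ and $A>0$. The zeros of $h$ in $\Omega$ are a simple zero at $s_N$, double zeros at $s_1,\dots,s_{N-1}$, and $2+\kappa$ zeros in $(0,1]$, counted with multiplicity.*

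*Proof.* We first bound the number of zeros from above. Let $W$ be a real monic polynomial of degree $d$ whose zeros, with multiplicity, are among those of $h$ in $\Omega$. Put $Q(s)=\prod_j(s+t_j)$ and $F=s^\kappa Q^2h/W$. Then $F$ is analytic in $\Omega$, real on $(0,\infty)$, and $O(|s|^{-q})$ near $0$. It extends continuously to the negative axis from above, where
$$\operatorname{Im}F(-t+i0)=-\sin(\pi q)\,t^{-q}(-t)^\kappa\,Q(-t)^2/W(-t).$$
This has one sign and only finitely many zeros.

If $F=O(|s|^{-1-\varepsilon})$ at infinity for some $\varepsilon>0$, Cauchy's theorem in the upper half-plane gives $\int_{\mathbb R}\operatorname{Im}F=0$, a contradiction. At infinity $h$ is bounded, and it is $O(|s|^{-q})$ if $A=0$. Hence $d\le2N+1+\kappa$, strictly so if $A=0$. Nonreal zeros come in conjugate pairs, so these bounds apply to the total number of zeros.

We now count real zeros. The function $h$ is positive just to the right of $1$. As $s\downarrow0$, it tends to $+\infty$ if $\kappa=0$ and to $-\infty$ if $\kappa=1$. The number of zeros in $(0,1]$ therefore has the parity of $\kappa$. It is at least $1+\kappa$, and hence at least $2+\kappa$. This excludes $N=0$.

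Each $s_j<e^L$ is at least a double zero, because $h\ge0$ near it. The upper bound is therefore attained, and it forces the stated list and $A\ne0$. Finally, $h$ changes sign at $e^L$ and has no later zero. Thus $-A=h(\infty)\le0$. □

*Proof of Theorem 1.* Since $\varphi^*$ is increasing, $y^*\ge\underline U+A>\sqrt{\underline w}$. Thus $w^*(x)=y^*(x^m)^2$ is a contract. It implements $a=1$ with utility $\underline U$. By Lemma 2, its other best responses are exactly the actions $a_j=s_j^{-1/m}$.

*$N$ constraints suffice.* Given $a$, choose $\hat a_j=\max\{aa_j,\underline a\}$ for $j\le N$. We claim that every contract feasible in the resulting inner problem costs at least
$$\underline C(a)=(\underline U+a^2)^2+v^*\Big(\frac{a^2-\underline a^2}{1-\underline a^2}\Big)^2.\tag{5}$$
The first term bounds $(\mathbb E_a\sqrt w)^2$ from below. This proves the claim for $a=\underline a$.

For $a>\underline a$, let $T'=(a/\underline a)^m-1$ and $S'=\{0\}\cup\{\min(t_j,T'):j\le N\}$. The function $a^{-2}\sqrt{w(az^{1/m})}$ satisfies the constraints indexed by $S'$. Hence $\operatorname{Var}_a\sqrt w\ge a^4v(S')$.

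Let $\lambda=(1-\underline a^2)/(1-\underline a^2/a^2)\ge1$ and $\varphi=\lambda\varphi_{S'}$. Then $\varphi$ satisfies the constraints at $0$ and at each $t_j\le T'$. It is increasing, so $g_\varphi$ is decreasing. For $t_j>T'$ this gives
$$g_\varphi(1)-g_\varphi(s_j)\ge g_\varphi(1)-g_\varphi(1+T')\ge\lambda(1-\underline a^2/a^2)\ge1-s_j^{-q}.$$
By Lemma 1, $v^*=v(\{0,t_1,\dots,t_N\})\le\lambda^2v(S')$. This proves (5).

The function $\underline C$ is strictly convex, and $\underline C'(1)\le p$ by Assumption 1 and $v^*\le1$. So $pa-\underline C(a)$ is uniquely maximized at $a=1$, where it equals $V(w^*,1)$. The relaxation is therefore tight for $k\ge N$, and $1$ is the only optimal action. Equality in (5) at $a=1$ forces $\mathbb Ey=\underline U+1$ and $y-\mathbb Ey=\varphi^*$, which proves uniqueness.

*Fewer do not.* Let $k<N$ and $S=\{0,\hat t_1,\dots,\hat t_k\}\subset[0,T]$. If $v(S)=v^*$, uniqueness gives $\varphi_S=\varphi^*$. Linear independence then puts every $t_j$ in $S$, which is impossible. So $v(S)<v^*$.

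By the proof of Lemma 1, $v(S)^{-1/2}$ is the distance from $0$ to the convex hull of $\{\psi_t/\beta(t):t\in S\}$. This distance is continuous in $(\hat t_1,\dots,\hat t_k)$. Compactness yields $\delta>0$ with $v(S)\le v^*-\delta$ for all such $S$.

Lemma 1 also gives $\varphi_S\ge-1/\min_{[0,T]}\beta$. Since $A>0$, there is an $\varepsilon\in(0,1)$, independent of $S$, for which
$$y=\underline U+1+(1-\varepsilon)\varphi^*+\varepsilon\varphi_S\ge\underline U.$$
This contract respects the minimum wage, participation and the constraints in $S$. By convexity it costs at least $\varepsilon\delta$ less than $w^*$. Hence $\operatorname{val}(\mathrm{SAND}_k|\underline U)\ge\operatorname{val}(\mathrm P)+\varepsilon\delta$.

Finally, let $N\ge2$. By (1), $(\mathrm{SAND}|\underline U)$ is not tight. Since $w^*>\underline w$, the GMH form would make $\varphi^*$ a multiple of one $\psi_t$, contrary to linear independence. □

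**Example 2** (Example 1 continued). Here $q=1/2$ and $T=15$. Impose (FOC) and the no-jump constraint at $1/2$, so that $S=\{0,15\}$. The function
$$R_S(s)=\frac1{375}\Big(-45+\frac{172}{s}+\frac{3968}{s+15}\Big)$$
has positive residues and satisfies $R_S(1)=1$, $R_S'(1)=-1/2$ and $R_S(16)=1/4$. By Lemma 1 it equals $1+g_{\varphi_S}$. But $R_S(4)>0.55>4^{-1/2}$, so the agent deviates to $a=1/\sqrt2$. If $N$ were $1$, Lemmas 1 and 2 would give $\varphi_S=\varphi^*$. Hence $N\ge2$, and this instance contradicts Theorems 1 and 2 of Ke and Ryan (2015). ◀

Their argument uses variations that move all payments in the same direction, and along these the two parties' interests conflict. The improvement found above has the direction $\varphi_S-\varphi^*$, which has mean zero. It lowers the agent's risk and leaves his utility at the intended action unchanged.

## 4 Counting the constraints

It is useful to see first why $N$ should be large. The payment $\underline U+z^q/\Gamma(1+q)$ makes the agent indifferent among all actions. For $q<1$, the function $z^q$ is a positive mixture of the functions $1-e^{-tz}$ over all $t>0$. This payment therefore has the form required by Lemma 1, except that it uses multipliers beyond $T$. The optimal contract must imitate it with finitely many exponentials.

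We obtain the count in three steps.

- **Step 1.** Express the number of poles of $R$ beyond a given point through the zeros of $h$.
- **Step 2.** Use the relation $s_j=1+t_j$ to find the order of the local density of best responses.
- **Step 3.** Use that density to control the error terms from Step 1.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1 and for every $a\in[\underline a,1]$,*
$$\Big|\#\{j:a_j<a\}-\frac{3m^2+4m}{4\pi^2}\log^2\frac a{\underline a}\Big|\le C\Big(1+m\log\frac a{\underline a}\Big).$$
*For $a=1$ the number counted is $N$.*

In Sections 4.1–4.3, the positive constants $c,C$ and those implied by $O$ and $\asymp$ are absolute. In particular, they do not depend on $q$. Put $\xi_j=\log s_j\in(0,L]$ and $\tau_j=\log t_j<\xi_j$. Define
$$K(\xi)=\frac1{2\pi\cosh(\xi/2)},\qquad K_1(\xi)=\int_\xi^\infty K=\frac2\pi\arctan e^{-\xi/2},\qquad J(\xi)=\int_{|\xi|}^\infty K_1.$$
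We use the following elementary facts.

- The functions $K(\xi)$, $K_1(|\xi|)$ and $J(\xi)$ are all $\asymp e^{-|\xi|/2}$.
- The first three derivatives of $K$ are $O(K)$.
- $K_1(\xi)+K_1(-\xi)=1$.
- $\int_{\mathbb R}J=\frac{16}\pi\sum_{i\ge0}(-1)^i(2i+1)^{-3}=\pi^2/2$.

### 4.1 Analysis of Step 1

Let $\omega_i$ run over the zeros in Lemma 2, repeated by multiplicity. On the closed upper half-plane without the origin, set
$$r(s)=s^qR(s),\qquad M(s)=\frac{r(s)-1}{r(s)-e^{2\pi iq}},\qquad B(s)=\prod_i\frac{\sqrt s-\sqrt{\omega_i}}{\sqrt s+\sqrt{\omega_i}}.$$
For real $\xi$ we have $r(e^\xi)>0$, and we define
$$\eta(\xi)=-\frac1{2\pi}\operatorname{Arg}\big(r(e^\xi)-e^{2\pi iq}\big).$$
As $r$ runs from $0$ to $\infty$, this expression moves monotonically from $\frac12-q$ to $0$. At $r=1$ it equals $\eta_*:=\frac14-\frac q2$. In particular, $|\eta|\le\frac12$. Finally, let
$$\Phi(\xi)=\frac12\sum_iK_1(\xi-\log\omega_i)+(K*\eta)(\xi).$$

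**Lemma 3.**

1. *$\lfloor\Phi(\xi)\rfloor=\#\{j:\tau_j\ge\xi\}$ for all $\xi$, and $\Phi(\tau_j)=N-j+1$.*
2. *$|\eta(\xi)-\eta_*|\le\frac14|M(e^\xi)|\le\frac14$.*
3. *The integral of $\log^2|(M/B)(e^\xi)|$ over any unit interval is at most $C$.*

*Proof.* Let $\operatorname{Im}s>0$. By (4) and $A>0$, we have $-\arg s<\arg R(s)<0$. Hence $r(s)$ lies in the half-plane $(q-1)\pi<\arg r<q\pi$. The same holds for $s>0$. For $s<0$, the value $r(s)$ is infinite or lies on the boundary line $e^{\pi iq}\mathbb R$. The points $1$ and $e^{2\pi iq}$ are mirror images in this line. Thus $|M|=1$ on the negative axis and $|M|<1$ elsewhere.

The identity $1-M=(1-e^{2\pi iq})/(r-e^{2\pi iq})$ gives $2\pi(\eta-\eta_*)=\operatorname{Arg}(1-M)$. Its absolute value is at most $\arcsin|M|\le\frac\pi2|M|$. This proves part 2.

By Lemma 2, $(M/B)(e^\zeta)$ is analytic and zero-free on the closed strip $0\le\operatorname{Im}\zeta\le\pi$. It tends uniformly to $1$ at the right end, where $r\to\infty$. It has a nonzero limit at the left end, where $r\to0$ or $r\to\infty$. So it has a bounded analytic logarithm $G$ that vanishes at the right end.

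On the lower edge, $(r-1)/B$ is real, zero-free and eventually positive. Hence $\operatorname{Im}G=2\pi\eta$ there. On the upper edge $|M|=|B|=1$, so $\operatorname{Re}G=0$. Reflection extends $G$ to the strip $0\le\operatorname{Im}\zeta\le2\pi$, with $\operatorname{Im}G$ even and $\operatorname{Re}G$ odd about the midline.

Seen from the midline, each edge of this strip has Poisson kernel $K/2$. Apply the Poisson formula to $\operatorname{Im}G$ and to $\operatorname{Re}(G^2)$, noting that the latter is nonpositive on the midline. We obtain
$$\operatorname{Im}G(\xi+i\pi)=2\pi(K*\eta)(\xi),\qquad K*(\operatorname{Re}G)^2\le K*(\operatorname{Im}G)^2\le\pi^2,$$
where the convolutions are along the lower edge. The second relation proves part 3.

At $s=-e^\xi$, the factor of $B$ belonging to $\omega$ equals $\exp(\pi iK_1(\xi-\log\omega))$. Therefore $M(-e^\xi)=e^{2\pi i\Phi(\xi)}$. On the other hand, with the real number $\rho=e^{q\xi}R(-e^\xi)$, the definition of $M$ gives $M(-e^\xi)=(\rho-e^{-\pi iq})/(\rho-e^{\pi iq})$. Comparing the two,
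$$\cot\pi\Phi(\xi)=\frac{\rho-\cos\pi q}{\sin\pi q}.$$
So $\Phi$ is an integer exactly at the poles $\xi=\tau_j$. As $\xi\to\infty$, we have $\Phi\to0$ and $\rho\to+\infty$, so $\Phi$ approaches $0$ from above. As $\xi$ decreases through $\tau_j$, the value $\rho$ jumps from $-\infty$ to $+\infty$, because $\alpha_j>0$. Thus $\Phi$ crosses an integer upward at each such point. This proves part 1. □

Inserting the list of zeros from Lemma 2 gives
$$\Phi(\xi)=\sum_{j=1}^NK_1(\xi-\xi_j)-\tfrac12K_1(\xi-L)+e_0(\xi)+(K*\eta)(\xi).\tag{6}$$
Here $e_0$ collects the two or three zeros in $(0,1]$, so $0\le e_0\le\frac32K_1$. With braces denoting fractional parts, Lemma 3 yields
$$D(\xi):=\sum_jK_1(\xi-\xi_j)-\#\{j:\tau_j\ge\xi\}=\{\Phi(\xi)\}+\tfrac12K_1(\xi-L)-e_0(\xi)-(K*\eta)(\xi).\tag{7}$$
In particular, $|D|\le2$.

### 4.2 Analysis of Step 2

Define the counting function, a smoothed density, and its tail integral:
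$$N(\xi)=\#\{j:\xi_j>\xi\},\qquad\Lambda(\xi)=\sum_jJ(\xi-\xi_j),\qquad I(\xi)=\int_\xi^\infty\Lambda.$$
Comparison term by term gives
$$\Lambda(\xi')\le Ce^{|\xi-\xi'|/2}\Lambda(\xi),\qquad I(\xi)=\frac{\pi^2}2N(\xi)+O(\Lambda(\xi)).\tag{8}$$
Write $\ell(\xi)=1+L-\xi$.

**Lemma 4.** *For $0\le\xi\le L$, we have $\Lambda(\xi)\asymp\ell(\xi)$ and*
$$\Lambda(\xi)=\int_\xi^LD+O\big(1+e^{-\xi}\ell(\xi)\big).\tag{9}$$

*Proof. Upper bound.* The symmetry of $K_1$ gives $\int_\xi^\infty K_1(u-\xi_j)\,du=(\xi_j-\xi)_++J(\xi-\xi_j)$. Hence
$$\int_\xi^\infty D=\Lambda(\xi)+E(\xi),\qquad E(\xi)=\sum_j\big[(\xi_j-\xi)_+-(\tau_j-\xi)_+\big]\ge0.$$
Only indices with $\xi_j>\xi$ contribute to $E$. For $\xi\ge0$, each contributes at most $\min\{\xi_j,-\log(1-e^{-\xi_j})\}\le Ce^{-\xi_j}$. So $E(\xi)\le Ce^{-\xi}\Lambda(\xi)$.

For $u\ge L$ the counting term in (7) vanishes, and $0\le D(u)\le Ce^{-(u-L)/2}D(L)$. Thus $\int_L^\infty D=O(1)$. Since $|D|\le2$, we obtain $\Lambda\le C\ell$ and then (9).

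*Lower bound.* Evaluate (6) at $\tau_j$. Since $\eta\le\frac12$ and $K_1(\tau_j-L)\ge\frac12$,
$$\sum_iK_1(\tau_j-\xi_i)-\big(N-j+\tfrac12\big)\ge\tfrac14-e_0(\tau_j).$$
Choose an absolute constant $\xi_*\ge1$ so that the right side is at least $\frac18$ whenever $\xi_j>\xi_*$. For such $j$, replacing $\tau_j$ by $\xi_j$ changes the sum by at most $Ce^{-\xi_j}\Lambda(\xi_j)$. Therefore
$$\sum_{i<j}K_1(\xi_j-\xi_i)-\sum_{i>j}K_1(\xi_i-\xi_j)\ge\tfrac18-Ce^{-\xi_j}\Lambda(\xi_j).$$

Fix $\xi\in[\xi_*,L)$ and sum over all $j$ with $\xi_j>\xi$. Pairs with both points above $\xi$ cancel, leaving
$$\frac{N(\xi)}8\le\sum_{\xi_i\le\xi<\xi_j}K_1(\xi_j-\xi_i)+C\sum_{\xi_j>\xi}e^{-\xi_j}\Lambda(\xi_j)\le C\Lambda(\xi)^2.$$
For the first sum we used $K_1(\xi_j-\xi_i)\le CJ(\xi_j-\xi)J(\xi-\xi_i)$. For the second we used (8), which gives $e^{-\xi_j}\Lambda(\xi_j)\le CJ(\xi_j-\xi)\Lambda(\xi)$.

Since $\xi_N=L$, we have $N(\xi)\ge1$ and so $\Lambda(\xi)\ge c$. By (8), $I\le C\Lambda^2=C(I')^2$ on $[\xi_*,L)$. Hence $(\sqrt I)'\le-c$ there, and $\Lambda\ge c\sqrt I\ge c(L-\xi)$. This proves $\Lambda\ge c\ell$ on $[\xi_*,L]$. The first inequality in (8) extends the bound to $[0,L]$. If $L\le\xi_*$, apply that inequality with $\Lambda(L)\ge J(0)$ instead. □

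### 4.3 Analysis of Step 3

It remains to average the terms $K*\eta$ and $\{\Phi\}$ in (7).

**Lemma 5.** *We have $\int_0^L|K*\eta-\eta_*|\le C$. Also, $\big|\int_\xi^L(\{\Phi\}-\frac12)\big|\le C$ for every $\xi\in[0,L]$.*

*Proof.* The inequality $(1-u)/(1+u)\le e^{-2u}$ on $[0,1]$ and Lemma 4 give an absolute $c_1>0$ such that
$$|B(e^\xi)|\le\exp\Big(-2\sum_je^{-|\xi-\xi_j|/2}\Big)\le e^{-2c_1\ell(\xi)}\qquad(0\le\xi\le L).$$
Recall that $|M|\le1$. Distinguishing whether $\log|M/B|$ exceeds $c_1\ell$, we get
$$|M(e^\xi)|\le e^{-c_1\ell(\xi)}+\frac{\log^2|(M/B)(e^\xi)|}{c_1^2\,\ell(\xi)^2}.$$
Summing over unit intervals and using Lemma 3 gives $\int_0^L|\eta-\eta_*|\le C$. The values of $\eta$ outside $[0,L]$ contribute at most $\frac14\int_0^L(K_1(\xi)+K_1(L-\xi))\,d\xi\le C$ to the integral of $|K*\eta-\eta_*|$. This proves the first claim.

By (6), $\Phi'=-\sum_jK(\cdot-\xi_j)+O(1)$. Lemma 4 therefore gives an absolute $C_1$ such that $-\Phi'\ge c\ell$ on $[0,L-C_1]$. Similarly, $|\Phi''|+|\Phi'''|\le C\ell$ there.

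Let $P_1(u)=\{u\}-\frac12$, and let $P_2,P_3$ be its successive periodic antiderivatives of mean zero. On any subinterval of $[0,L-C_1]$, two integrations by parts give
$$\int P_1(\Phi)=\Big[\frac{P_2(\Phi)}{\Phi'}+\frac{P_3(\Phi)\Phi''}{(\Phi')^3}\Big]-\int P_3(\Phi)\Big(\frac{\Phi''}{(\Phi')^3}\Big)'.$$
The boundary terms are bounded, and the last integrand is $O(\ell^{-2})$. The rest of $[0,L]$ has length at most $C_1$. □

*Proof of Theorem 2.* The functions $e_0(\xi)$ and $1-K_1(\xi-L)$ have bounded integrals over $[0,L]$. By (7) and Lemma 5,
$$\int_\xi^LD=\Big(\frac12+\frac12-\eta_*\Big)(L-\xi)+O(1)=\frac{3+2q}4(L-\xi)+O(1).$$
Insert this in (9) and integrate. Since $I(L)=O(1)$ by (8), we obtain
$$I(\xi)=\frac{3+2q}8(L-\xi)^2+O(\ell(\xi)).$$
Using (8) once more,
$$N(\xi)=\frac{3+2q}{4\pi^2}(L-\xi)^2+O(\ell(\xi)).$$
Take $\xi=m\log(1/a)$ and recall that $q=2/m$. □

### 4.4 Other utilities and interior actions

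The constant in Theorem 2 was derived for square-root utility and the highest action. A lower bound of the same order in $\underline a$ needs neither restriction.

Drop Assumption 1, and give the agent utility $w^{1-\gamma}-a^2$. Fix a target action $a$. Consider minimizing the expected wage subject to participation, (FOC) and $k$ no-jump constraints. We say that *$k$ constraints suffice for $a$* if, for some choice of these constraints, a minimizer implements $a$.

**Theorem 3.** *Let $m>0$, $\underline w=0$, $\underline U\ge0$ and $0<\gamma<m/(m+2)$. Suppose that $m>2$ or $\underline U=0$. Fix $a\in(0,1]$. There is $c>0$, depending only on $m,\gamma,\underline U$ and $a$, such that for all sufficiently small $\underline a$, if $k$ constraints suffice for $a$ then $k\ge c\log^2(1/\underline a)$.*

The case $m=1$ has the exponential output and quadratic cost of Holmström's (1979) example. The theorem applies to it when $\gamma<1/3$ and $\underline U=0$.

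## 5 Conclusion

MLRP places no bound on the number of no-jump constraints needed to solve a moral hazard problem exactly. In the Weibull model of Assumption 1 the number is finite, but it grows quadratically in the length of the logarithmic action range, measured in units of noise. A single-constraint theorem must therefore rest on hypotheses that exclude this model. We have not obtained a matching upper bound in the setting of Theorem 3.

## A Appendix: Proof of Theorem 3

Constants may now depend on $m,\gamma,\underline U$ and $a$. Put
$$q=2/m,\qquad\mu=\gamma/(1-\gamma),\qquad b=\underline U/a^2,\qquad T=(a/\underline a)^m-1.$$
The hypothesis on $\gamma$ says that $\mu q<1$. We may assume $T\ge2$.

Describe a contract by $y(z)=a^{-2}w(az^{1/m})^{1-\gamma}\ge0$. Its expected wage is proportional to $\mathbb Ey^{1+\mu}$, and participation reads $\mathbb Ey\ge b+1$. The no-jump constraints are $\langle y,\psi_t\rangle\ge\beta(t)$, where upward deviations correspond to $t\in(-1,0)$. The contract
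$$y_0(z)=b+z^q/\Gamma(1+q)$$
satisfies every constraint with equality.

Let $y$ solve a relaxation with $k$ no-jump constraints and implement $a$. We may assume that their indices $\hat t_1,\dots,\hat t_k$ are distinct and nonzero. We show that $y^\mu$ is a truncated exponential sum, that $y$ is close to $y_0$, and that this requires many terms.

**The form of $y$.** The functions $1,\psi_0,\psi_{\hat t_1},\dots,\psi_{\hat t_k}$ are linearly independent on $[0,1]$. Hence bounded perturbations of $y_0+1$ on $[0,1]$ accommodate every small change in the right-hand sides of the constraints. The minimum cost is convex in these right-hand sides and finite near the given ones, so it has a subgradient. Thus $y$ minimizes a Lagrangian. Pointwise minimization gives, almost everywhere,
$$y^\mu=\max\{F,0\},\qquad F\in\operatorname{span}\{1,z,e^{-\hat t_1z},\dots,e^{-\hat t_kz}\}.\tag{10}$$

**The form of $y_0$.** Let $F_0=y_0^\mu$. We claim that, for some $\alpha\in(0,1)$ and some density $\varrho\ge0$,
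$$F_0(z)=F_0(0)+\int_0^\infty(1-e^{-tz})\varrho(t)\,dt,\qquad\varrho(t)\asymp t^{-1-\alpha}\ \text{ for }t\ge1.\tag{11}$$
If $b=0$, this is the usual integral for $z^\alpha$, with $\alpha=\mu q$.

If $b>0$, then $q<1$. The function $F_0$ is analytic in $\Omega$ and grows like $|z|^{\mu q}$. On the upper side of the negative axis, its argument lies in $(0,\mu q\pi)$. So $\iota(u)=\pi^{-1}\operatorname{Im}F_0(-u+i0)$ is positive. It is $\asymp u^q$ on $(0,1]$ and $O(u)$ at infinity. Cauchy's formula for $(F_0(z)-F_0(0))/z$ gives
$$F_0(z)-F_0(0)=\int_0^\infty\Big(\frac1u-\frac1{u+z}\Big)\iota(u)\,du.$$
This is (11) with $\varrho(t)=\int_0^\infty e^{-ut}\iota(u)\,du$ and $\alpha=q$.

**The two contracts are close.** Let $\Delta=y-y_0$. Since $y$ implements $a$, we have $\mathbb E\Delta\ge0$ and $g_\Delta(1+t)\le\mathbb E\Delta$ for $0<t\le T$. For these $t$,
$$\mathbb E[\Delta(1-e^{-tZ})]=\mathbb E\Delta-\frac{g_\Delta(1+t)}{1+t}\ge0.$$
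For $t>T$, the left side is at least $-\mathbb Ey_0$. By (11), $\mathbb E[F_0\Delta]\ge-CT^{-\alpha}$. Also $\mathbb Ey^{1+\mu}\le\mathbb Ey_0^{1+\mu}$, because $y_0$ is feasible. Therefore
$$\mathbb EH\le CT^{-\alpha},\qquad H:=y^{1+\mu}-y_0^{1+\mu}-(1+\mu)F_0\Delta.\tag{12}$$
The convex function $u^{1+\mu}$ has positive second derivative at $u=1$, so
$$H\ge c\,y_0^{1+\mu}\min\{(y/y_0-1)^2,1\}.$$

**Closeness requires many terms.** We use geometric nodes of the kind introduced by Newman (1964). Let
$$n=k+2,\qquad\delta=e^{-\sqrt n},\qquad\lambda_i=2e^{-i/\sqrt n},\qquad z_i=\lambda_i-\delta\quad(1\le i\le n).$$
For $\theta\in[0,\delta]$, the points $z_{ij}=z_i+z_j+\theta$ lie in $[2\delta,5]$. On this interval $c\delta^q\le y_0\le C$. Averaging over $\theta$ and using (12), we can choose $\theta$ so that (10) holds at every $z_{ij}$ and
$$\sum_{i,j}H(z_{ij})\le Cn^2T^{-\alpha}/\delta.$$
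At these points, $\min\{(y/y_0-1)^2,1\}\le e^{C\sqrt n}T^{-\alpha}$.

If the right side is at least $1/4$, then $\sqrt n\ge c\log T$, which is the bound we seek. Otherwise $y>0$ at every $z_{ij}$, and
$$|F(z_{ij})-F_0(z_{ij})|\le e^{C\sqrt n}T^{-\alpha/2}.\tag{13}$$

Choose a unit vector $u\in\mathbb R^n$ satisfying the $k+1$ equations $\sum_iu_i=0$ and $\sum_iu_ie^{-\hat t_lz_i}=0$ for $l\le k$. By (10), $\sum_{i,j}u_iu_jF(z_{ij})=0$.

For $t\ge1$ we have $\varrho(t)\ge ct^{-2}\ge c\delta^2e^{-\delta t}$. With $\tilde u_i=u_ie^{-\lambda_i}$, formula (11) gives
$$-\sum_{i,j}u_iu_jF_0(z_{ij})=\int_0^\infty\Big(\sum_iu_ie^{-tz_i}\Big)^2e^{-\theta t}\varrho(t)\,dt\ \ge\ c\delta^2\sum_{i,j}\frac{\tilde u_i\tilde u_j}{\lambda_i+\lambda_j}.$$
By Cauchy's determinant formula, the $i$th diagonal entry of the inverse of the positive definite matrix $[1/(\lambda_i+\lambda_j)]$ is
$$2\lambda_i\prod_{j\ne i}\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2\le4\exp\Big(4\sum_{l\ge1}\log\coth\frac l{2\sqrt n}\Big)\le4e^{\pi^2\sqrt n}.$$
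The last step uses $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Taking the trace, the least eigenvalue of the matrix is at least $e^{-\pi^2\sqrt n}/(4n)$.

Since $\|\tilde u\|\ge e^{-2}$, comparison with (13) yields $e^{-C\sqrt n}\le T^{-\alpha/2}$. In both cases, then, $k+2\ge c\log^2T$. As $\underline a\to0$ we have $\log T\sim m\log(1/\underline a)$, which proves the theorem. □
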